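# A Limit on the Convergence of Reparameterised LMS Algorithms with Sparse Targets and White Gaussian Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hill and Williamson expressed the exponentiated gradient algorithm (EG±) as an LMS update followed by a nonlinear link function, and suggested that other links could be tailored to prior knowledge of the target. This paper determines how much such tailoring can achieve for sparse targets, independent white Gaussian input vectors and Gaussian noise, when the filter length $k$ is large.**

A lower bound on the learning curve is proved for each set of tap values, placed at random positions. It covers all measurable, possibly time-varying links with polynomially bounded weights, provided that the number of nonzero taps, the signal-to-noise amplitude ratio and the number of trials are at most $k^{1/10}$. In this range a suitably tuned EG± algorithm attains the bound, up to a constant factor in time and a factor arbitrarily close to one in mean squared error. For order preserving links the lower bound extends to the range $k^{1-\delta}$.

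Convergence time is thus governed by the dynamic range of the target as well as its sparsity. Two nonzero taps can force every order preserving link with polynomially bounded weights to take $k^{1-\delta}$ trials, although $O(\log k)$ samples suffice outside the family.

*Keywords*—**Exponentiated gradient, Link function, Learning curve, Lower bound, Sparsity, Acoustic echo cancellation.**

## I. Introduction

Many relatives of the LMS algorithm accumulate the same gradients and differ only in how the sum is turned into a weight vector. Hill and Williamson [1] put gradient descent (GD) and the EG± and EGU± algorithms, which derive from [2], in this form. In simulations at equal steady-state mean squared error (MSE), they found EG± to be the fastest on sparse targets, especially in initial convergence. The present paper asks whether another member of the family can do substantially better.

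At trial $t=0,1,\dots$ the algorithm holds a weight vector $\mathbf w_t\in\mathbb R^k$ and receives an input $\mathbf x_t$. The output to be predicted is $y_t=\mathbf u\cdot\mathbf x_t+n_t$, and the error is $e_t=y_t-\mathbf w_t\cdot\mathbf x_t$. Throughout, $\mathbf x_t\sim\mathcal N(0,I)$ and $n_t\sim\mathcal N(0,\sigma^2)$ are all independent, with $\sigma>0$. The MSE of the current weights is

$$\xi_t=\sigma^2+\|\mathbf u-\mathbf w_t\|^2, \tag{1}$$

where unmarked norms are Euclidean. The $s$ nonzero entries of the target $\mathbf u$ are called its taps.

For a level $\tau>0$, define

$$\xi(\tau)=\sigma^2+\sum_{|u_i|\le\tau}u_i^2,\qquad h(\tau)=\frac{\sigma^2}{\tau^2}+\sum_i\min\Big(\frac{|u_i|}{\tau},\frac{u_i^2}{\tau^2}\Big). \tag{2}$$

Thus $\xi(\tau)$ is the MSE of a filter which has learned exactly the taps above $\tau$. It will be shown that no link gets appreciably below $\xi(\tau)$ in fewer than order $h(\tau)\log k$ trials, and that a tuned EG± algorithm gets close to $\xi(\tau)$ in that order of trials. The restrictions are those of the abstract: randomly placed taps, polynomially bounded weights, and $s$, $\|\mathbf u\|/\sigma$ and $t$ at most $k^{1/10}$.

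The important term in (2) is $|u_i|/\tau$. A large tap delays the discovery of a small one in proportion to their ratio. This delay has no statistical cause, since the Dantzig selector [3] brings the MSE within any fixed factor greater than one of $\sigma^2$ using $O(s\log k)$ samples, whatever the tap values.

The closest earlier results concern particular algorithms. Vaškevičius, Kanade and Rebeschini [4] bound the iteration count of a batch multiplicative method in terms of the ratio of largest to smallest coefficient, and improve the bound with increasing coordinatewise step sizes. Multistage mirror descent [5], [6] improves on single-stage bounds by restarting, and the method of [6] converges geometrically until the noise dominates. These results do not say whether a better link would make such devices unnecessary. Theorem 1 shows that it would not.

Existing lower bounds concern rotation invariant algorithms [7], worst-case oracle complexity [8], or learners with few bits of memory [9], [10]. The algorithms considered here store $k$ real numbers and need have no symmetry. Functions of the gradient sum are considered in [11], but for one-dimensional adversarial losses and a moving comparator.

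The proofs borrow two ideas. Sharing an information budget among coordinates comes from [9], [10], and the relative entropy potential comes from [2].

## II. Algorithm Reparameterisation

The family under study is

$$\mathbf z_0=\mathbf 0,\qquad \mathbf z_{t+1}=\mathbf z_t+2\eta e_t\mathbf x_t,\qquad \mathbf w_t=\psi_t(\mathbf z_t), \tag{3}$$

where $\eta>0$ and the links $\psi_t:\mathbb R^k\to\mathbb R^k$ are measurable. The identity link gives GD. As shown in [1], EG± has the link

$$[\psi(\mathbf z)]_i=U\frac{\sinh z_i}{\sum_j\cosh z_j}. \tag{4}$$

Unlike in [1], a link need not be invertible, differentiable or constant in time. In particular, (3) includes dual averaging with equally weighted gradients and any predetermined sequence of regularisers.

The lower bound assumes that

$$\|\psi_t(\mathbf z)\|\le k^{10}\sigma\quad\text{for all }t,\mathbf z. \tag{5}$$

An unbounded link can be clipped radially at this level. The algorithm is then unchanged until its weights first exceed (5).

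A link is *order preserving* if $|z_i|\ge|z_j|$ implies $|[\psi_t(\mathbf z)]_i|\ge|[\psi_t(\mathbf z)]_j|$. The three links of [1] have this property, as do soft thresholding and the $p$-norm links [12]. Radial clipping retains it.

## III. MSE / Convergence Time Relationships

The size of the problem is limited by a number $N$ through

$$s\le N,\qquad \|\mathbf u\|\le N\sigma. \tag{6}$$

Both theorems are proved in the appendix.

*Theorem 1:* Consider an algorithm (3) satisfying (5), and a target satisfying (6), in either of the following cases.

- **(a)** $N=k^{1/10}$. The tap values are fixed and their distinct positions are uniformly random. The links may depend on the values.
- **(b)** $N=k^{1-\delta}$ for a fixed $\delta\in(0,1)$. The target is fixed and the links are order preserving.

There is a constant $c\in(0,1)$, absolute in (a) and depending only on $\delta$ in (b), with the following property. For every $\varepsilon\in(0,1)$, all $k$ sufficiently large in terms of $\varepsilon$ and $\delta$, and every $\tau>0$, with probability at least $1-\varepsilon$,

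$$\xi_t\ge(1-\varepsilon)\,\xi(\tau)\quad\text{for all }t\le\min\big(c\,h(\tau)\log k,\;N\big). \tag{7}$$

The proof follows a feedback loop. Every error leaves noise in every coordinate of $\mathbf z_t$. No link can use a tap before its coordinate stands out from this noise. While a large tap waits to stand out, it causes further errors, which raise the noise that later taps must overcome.

*Theorem 2:* For every $\varepsilon\in(0,1)$ there are constants $A$ and $k_0$ with the following property. Let $k\ge k_0$ and $N=k^{1/10}$. Let $\mathbf u$ satisfy (6), and suppose that $0<\tau<\max_i|u_i|$ and $h(\tau)\le N$. Run EG± with

$$U=A\tau h(\tau),\qquad 2\eta=\frac1{AU}.$$

Then, with probability at least $1-\varepsilon$,

$$\xi_t\le(1+\varepsilon)\,\xi(\tau)\quad\text{for some }t\le A^3h(\tau)\log k. \tag{8}$$

The long-run MSE satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathrm E\,\xi_t\le(1+\varepsilon)\,\xi(\tau). \tag{9}$$

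The function $h$ decreases continuously from infinity to zero. Given $1\le t\le k^{1/10}$, one may therefore choose $\tau$ with $c\,h(\tau)\log k=t$. In the setting of case (a), with high probability, any link stays above $(1-\varepsilon)\xi(\tau)$ through time $t$, while EG± reaches $(1+\varepsilon)\xi(\tau)$ by time $A^3t/c$. (If no tap exceeds $\tau$, EG± starts at $\xi(\tau)$.) In this sense EG± is optimal for each set of tap values.

The tuning uses the target only through the number $\tau h(\tau)$. When there are many very small taps, the resulting $U$ can be well below $\|\mathbf u\|_1$, the least value allowed in [1].

## IV. Algorithm Comparison

The echo cancellation comparisons in [1] use a steady-state MSE 20% above the minimum. For that criterion the theorems take a simple form.

*Corollary 1:* Let the taps be randomly placed, let their smallest modulus be $a\ge\sigma$, and suppose that $\|\mathbf u\|_1\log k\le k^{1/10}\sigma$. There are absolute constants $c,C>0$ such that, for large $k$:

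1. Any algorithm (3) satisfying (5) needs more than $c(\|\mathbf u\|_1/a)\log k$ trials to reach $\xi_t\le1.2\sigma^2$, with probability at least $0.9$.
2. An EG± algorithm with $U=\Theta(\|\mathbf u\|_1)$ and long-run MSE at most $1.2\sigma^2$ reaches that level within $C(\|\mathbf u\|_1/a)\log k$ trials, with probability at least $0.9$.

*Proof:* Take $\varepsilon=0.1$. Apply Theorem 1 with $\tau=a$, for which $\xi(\tau)\ge2\sigma^2$ and $h(\tau)\ge\|\mathbf u\|_1/a$. Apply Theorem 2 with $\tau=a/2$, for which $\xi(\tau)=\sigma^2$ and $2\|\mathbf u\|_1/a\le h(\tau)\le6\|\mathbf u\|_1/a$. ∎

### A. Two Taps

Let the taps be $R\sigma$ and $\sigma$. For $R=1$, EG± converges in $O(\log k)$ trials. For $R=k^{1-\delta}/2$, Theorem 1(b) shows that every order preserving link satisfying (5) needs more than $k^{1-\delta}$ trials, with high probability.

For comparison, GD with $\mu=2\eta$ obeys

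$$\mathrm E\|\mathbf u-\mathbf w_{t+1}\|^2=\big(1-2\mu+(k+2)\mu^2\big)\mathrm E\|\mathbf u-\mathbf w_t\|^2+k\mu^2\sigma^2.$$

With $\mu$ a small multiple of $1/k$, it converges on the same target in $O(k\log k)$ trials. The advantage over GD thus falls to at most $O(k^\delta\log k)$, although the target is as sparse as before.

### B. Idealised Rooms

The image method [13], used in [1], gives $4n^2+2$ images of order $n$. For a fixed room with a uniform reflection coefficient $\beta\in(0,1)$, their amplitudes relative to the direct path are $\Theta(\beta^n/n)$.

Suppose that arrivals weaker than $a$ are discarded and the others occupy distinct taps. As $a\to0$, $\|\mathbf u\|_1=\Theta(1)$ and $s=\Theta(\log^3(1/a))$. Under the size conditions of Corollary 1, the best order preserving link needs $\Theta(a^{-1}\log k)$ trials, by the same proof with case (b). The estimator of [3] needs only $O(\log^3(1/a)\log k)$ samples.

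## V. Conclusion

Under the conditions of Theorem 1(a), replacing the link of a tuned EG± algorithm gains at most a constant factor in time and a small factor in MSE. Larger gains require a change to the accumulation of gradients in (3), such as restarting or reweighting, or else knowledge of the tap positions.

The results are asymptotic, and neither the constants nor the exponent $1/10$ have been optimised. Correlated inputs, including the dependence between successive vectors of a tapped delay line, are not covered.

## Appendix

### I. The Proof of Theorem 1

All $o(1)$ terms refer to $k\to\infty$ and are uniform in the target, the links, $\eta$ and $\tau$. Absorb $2\eta$ into the links, and write

$$\mathbf z_t=\sum_{l<t}e_l\mathbf x_l,\quad V_t=\sum_{l<t}e_l^2,\quad \mathbf v_t=\mathbf u-\mathbf w_t,\quad g_t=\frac{e_t}{\sqrt{\xi_t}}.$$

The $g_t$ are independent standard normal variables.

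#### A. The noise in the accumulated gradient

Given $\mathbf u$, the past and $e_t$, the input $\mathbf x_t$ is Gaussian with mean $e_t\mathbf v_t/\xi_t$ and covariance $I-\mathbf v_t\mathbf v_t^T/\xi_t$. Let $g'_t$ be further independent standard normal variables. Under the same conditioning,

$$\mathbf G_t=\mathbf x_t-(g_t-g'_t)\mathbf v_t/\sqrt{\xi_t}$$

has law $\mathcal N(0,I)$. By the strong Markov property, the process can be constructed so that $e_t\mathbf G_t$ is the increment over $[V_t,V_{t+1}]$ of a standard $k$-dimensional Brownian motion $\mathbf B$, independent of $\mathbf u$. Hence

$$\mathbf z_t=\mathbf B(V_t)+\sum_{l<t}g_l(g_l-g'_l)\mathbf v_l. \tag{10}$$

Put $t_*=\lceil\sqrt{\log k}\,\rceil$. By the strong law of large numbers, with probability $1-o(1)$,

$$\frac t2\le\sum_{l<t}g_l^2\le2t,\qquad\sum_{l<t}(g_l-g'_l)^2\le8t\qquad\text{for all }t\ge t_*. \tag{11}$$

Also $g_0^2\ge1/k$ with probability $1-o(1)$. Call the intersection of these events $\mathcal G$. On $\mathcal G$, (5) and (6) imply that $V_t\in\mathcal I=[\sigma^2/k,\,k^{22}\sigma^2]$ for $1\le t\le N$. Cover $\mathcal I$ by $O(\log k)$ intervals of the form $[b,2b]$.

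Let $\theta=1/50$ in case (a) and $\theta=\delta/10$ in case (b), and put

$$\lambda_t=\sqrt{\theta V_t\log k}.$$

Let tap $i$ have value $a_i$ and position $J_i$. Let $t_i$ be the first time that $|z_{t,J_i}|>\lambda_t$, or infinity if there is none.

#### B. A tap cannot be used before it stands out

*Lemma 1:* There is $\kappa=\kappa(k)$ with $\kappa^2N\to0$ such that, for each tap $i$, with probability $1-o(1)$,

$$|w_{t,J_i}|\le\kappa\sqrt{\xi_t}\quad\text{for all }t\le N\text{ with }t<t_i. \tag{12}$$

*Proof in case (a):* Condition on the positions of the other taps. Write $a=a_i$, let $\mathbf u^\circ$ be the target with this tap deleted, and let $\mathcal J$ be the set of vacant positions. Then $|\mathcal J|\ge k/2$. Let $P_j$ be the law of the process when the tap is at $j\in\mathcal J$.

Split $n_t=n'_t+n''_t$ into independent $\mathcal N(0,\sigma^2/2)$ parts and put $r_t=ax_{t,j}+n'_t$. Then

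$$e_t=(\mathbf u^\circ-\psi_t(\mathbf z_t))\cdot\mathbf x_t+r_t+n''_t. \tag{13}$$

Define a reference law $Q$ by keeping (13) but drawing the $r_t\sim\mathcal N(0,a^2+\sigma^2/2)$ independently of each other, of the inputs and of the $n''_t$. This law does not depend on $j$. Let $H_t=(r_l,e_l)_{l<t}$. The pair $(\mathbf z_t,H_t)$ is a Markov process under each of these laws.

*Likelihood ratios.* Under $P_j$, given $r_t$, the variable $x_{t,j}$ has law $\mathcal N(\alpha r_t,\nu^2)$, where

$$\alpha=\frac{a}{a^2+\sigma^2/2},\qquad \nu^{-2}=1+\frac{2a^2}{\sigma^2}\le3k^{0.2}.$$

Let $\Lambda(x;m,V)$ be the ratio of the $\mathcal N(m,\nu^2V)$ density to the $\mathcal N(0,V)$ density. It satisfies

$$\Lambda(x;m,V)\le\nu^{-1}\exp(x^2/2V). \tag{14}$$

The likelihood ratio of $P_j$ to $Q$ for one trial is $\rho_t=\Lambda(x_{t,j};\alpha r_t,1)$. Also define $\ell_0=1$ and

$$\ell_t=\Lambda\Big(z_{t,j};\;\alpha\sum_{l<t}e_lr_l,\;V_t\Big).$$

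For fixed $t$, let $Q'$ give $H_{t+1}$ its law under $Q$, while making $\mathbf x_0,\dots,\mathbf x_t$ independent standard Gaussian vectors, independent of $H_{t+1}$. The vectors $\mathbf z_l$ are defined by the same sums as before.

Given $H_{t+1}$, weighting $Q'$ by $\ell_t\rho_t$ changes only the laws of the independent variables $z_{t,j}$ and $x_{t,j}$ in the pair $(\mathbf z_t,\mathbf x_t)$. It gives $z_{t+1,j}=z_{t,j}+e_tx_{t,j}$ the law $\mathcal N(\alpha\sum_{l\le t}e_lr_l,\nu^2V_{t+1})$. Therefore

$$\mathrm E_{Q'}[\ell_t\rho_t\mid\mathbf z_{t+1},H_{t+1}]=\ell_{t+1}. \tag{15}$$

*The information budget.* The relative entropy of $Q$ with respect to $Q'$ is the mutual information under $Q$ between $(\mathbf x_0,\dots,\mathbf x_t)$ and $H_{t+1}$. Expand it by the chain rule over the entries of $H_{t+1}$.

Each $r_l$ contributes zero. Given the inputs, $H_l$ and $r_l$, the error $e_l$ is Gaussian with variance $\sigma^2/2$. Moreover $\mathrm E_Qe_l^2\le2k^{20}\sigma^2$. By the Gaussian maximum entropy bound, $e_l$ contributes at most $\frac12\log(4k^{20})\le11\log k$.

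Let $d_{t,j}$ be the $Q$-expectation of the total variation distance between the conditional laws of $x_{t,j}$ given $(\mathbf z_{t+1},H_{t+1})$ under $Q$ and $Q'$. Under $Q'$ the coordinates of $\mathbf x_t$ are conditionally independent. The chain rule, superadditivity of relative entropy against a product law, and Pinsker's inequality give

$$2\sum_jd_{t,j}^2\le11(t+1)\log k.$$

For $t\le N$ it follows that

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}d_{t,j}=O\big(k^{-0.45}\sqrt{\log k}\big). \tag{16}$$

*The recursion.* Say that $j$ is *selected* at time $t$ if $|w_{t,j}|>k^{-1/4}\|\mathbf w_t\|$. At most $k^{1/2}$ positions are selected at any time. Define

$$Z_t=\{|z_{t,j}|\le\lambda_t\},\qquad X_t=\{x_{t,j}^2\le0.22\log k\}.$$

Abandon the run at time $t$ if $Z_t$ fails, and just after time $t$ if $X_t$ fails. Let $F_t(\mathbf z_t,H_t)$ be the $P_j$-probability, starting from this state, that $j$ is selected by time $N$ and before abandonment. Set $F_t=0$ for $t>N$. Then

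$$F_t\le1_{Z_t}\Big(1_{\{j\text{ selected at }t\}}+\mathrm E_Q[\rho_t1_{X_t}F_{t+1}\mid\mathbf z_t,H_t]\Big).$$

By (14), both $\ell_t1_{Z_t}$ and $\phi=\ell_t\rho_t1_{Z_t}1_{X_t}$ are at most $3k^{0.32}$. Given $(\mathbf z_{t+1},H_{t+1})$, $\phi$ is a function of $x_{t,j}$ alone, because $z_{t,j}=z_{t+1,j}-e_tx_{t,j}$. So (15) and $0\le F_{t+1}\le1$ give

$$\mathrm E_Q[\phi F_{t+1}]\le\mathrm E_Q[\ell_{t+1}F_{t+1}]+3k^{0.32}d_{t,j}.$$

Consequently,

$$\mathrm E_Q[\ell_tF_t]\le\mathrm E_Q[\ell_{t+1}F_{t+1}]+3k^{0.32}\big(Q(j\text{ selected at }t)+d_{t,j}\big).$$

Sum over $t\le N$ and average over $j$. By (16), the average of $F_0$ is $O(k^{-0.03}\sqrt{\log k})$. Under $P_j$, some $X_t$ with $t\le N$ fails with probability at most $2(N+1)k^{-0.11}=o(1)$.

Thus, with probability $1-o(1)$, for all $t\le N$ with $t<t_i$,

$$|w_{t,J_i}|\le k^{-1/4}(\|\mathbf u\|+\|\mathbf v_t\|)\le2k^{-0.15}\sqrt{\xi_t}.$$

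This proves (12) with $\kappa^2N=4k^{-0.2}$.

*Proof in case (b):* Fix one of the intervals $[b,2b]$. A coordinate of $\mathbf B$ stays above $\sqrt{8\theta b\log k}$ throughout it with probability at least $k^{-4\theta-o(1)}\ge k^{-\delta/2}$. Indeed, it suffices to exceed that level by $\sqrt b$ at time $b$ and then not to fall by $\sqrt b$.

There are at least $k/2$ coordinates with $u_j=0$. By a Chernoff bound, with probability $1-o(1)$, in every interval at least $k^{1-\delta/2}/4$ of them stay above the stated level. When $V_t$ lies in that interval, these coordinates have $B_j(V_t)\ge2\lambda_t$.

Since $|g_l|\|\mathbf v_l\|\le|e_l|$, on $\mathcal G$ the sum in (10) has squared norm at most $8NV_t$ for $t\le N$. It therefore exceeds $\lambda_t$ in modulus in at most $8N/(\theta\log k)=o(k^{1-\delta/2})$ coordinates.

So at each $t\le N$ at least $k^{1-\delta/2}/8$ coordinates have $u_j=0$ and $|z_{t,j}|\ge\lambda_t$. This is trivially so at $t=0$. If $t<t_i$, order preservation gives $|w_{t,j}|\ge|w_{t,J_i}|$ at all these coordinates. Hence (12) holds with $\kappa^2=8k^{\delta/2-1}$, and $\kappa^2N=8k^{-\delta/2}$. ∎

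#### C. The time needed to stand out

Call tap $i$ *regular* if (12) holds, if $t_i>t_*$, and if

$$|B_{J_i}(V)|\le\tfrac12\sqrt{\theta V\log k}\quad\text{for all }V\in\mathcal I.$$

Each tap is regular with probability $1-o(1)$. The first condition is Lemma 1. The second follows from Markov's inequality and the bound $z_{t,J_i}^2\le V_t\sum_{l<t_*}x_{l,J_i}^2$ for $t\le t_*$. By the Brownian maximal inequality, the third fails on each interval $[b,2b]$ with probability at most $2k^{-\theta/16}$.

By Markov's inequality again, with probability $1-o(1)$ the irregular taps contribute only an $o(1)$ fraction of $h(\tau)$ and of $\xi(\tau)$. Work on this event and on $\mathcal G$. From now on only regular taps are counted, numbered so that $t_1\le t_2\le\cdots$.

If $t=t_i\le N$, then (10)–(12) and the Cauchy–Schwarz inequality give

$$\lambda_t<\tfrac12\lambda_t+4|a_i|t+\kappa\sqrt{8NV_t}.$$

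The last term is at most $\lambda_t/4$ for large $k$, so

$$|a_i|t_i\ge\lambda_{t_i}/16. \tag{17}$$

For $l\le N$, (12) and the triangle inequality give

$$\sigma^2+\sum_{j:\,t_j>l}a_j^2\le(1+\kappa\sqrt s)^2\xi_l=(1+o(1))\,\xi_l. \tag{18}$$

Multiply by $g_l^2$ and sum over $l<t$. For $t_*\le t\le N$, (11) yields

$$V_t\ge\frac14\Big(\sigma^2t+\sum_ja_j^2\min(t,t_j)\Big).$$

Put $L=\theta\log k/1024$. Together with (17), this shows that whenever $t_i\le N$,

$$a_i^2t_i^2\ge L\Big(\sum_{j\le i}a_j^2t_j+t_i\Big[\sigma^2+\sum_{j>i}a_j^2\Big]\Big). \tag{19}$$

Let $W_i=\sum_{j\le i}a_j^2t_j$. By (19), $W_i-W_{i-1}\ge|a_i|\sqrt{LW_i}$, and so $\sqrt{W_i}-\sqrt{W_{i-1}}\ge|a_i|\sqrt L/2$. Summing these inequalities and using each part of (19) in turn gives

$$|a_i|t_i\ge\frac L2\sum_{j\le i}|a_j|,\qquad a_i^2t_i\ge L\Big(\sigma^2+\sum_{j>i}a_j^2\Big).$$

If also $|a_i|\le\tau$, then

$$3t_i\ge L\Big(\sum_{j\le i}\frac{|a_j|}\tau+\frac{\sigma^2}{\tau^2}+\sum_{j>i}\frac{a_j^2}{\tau^2}\Big)\ge(1-o(1))Lh(\tau).$$

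Every regular tap with $|a_i|\le\tau$ therefore has $t_i>\min(Lh(\tau)/4,N)$. Inequality (18) now gives (7) with $c=\theta/4096$. ∎

### II. The Proof of Theorem 2

Here $C$ denotes absolute constants, and $\mathrm E_t$ is expectation given the trials before $t$. A constant $K\ge1$ of order $\varepsilon^{-2}$ is chosen first, then $A$ sufficiently large in terms of $K$ and $\varepsilon$, and then $k_0$.

By symmetry, assume $u_i\ge0$. Write $\mu=2\eta$, $h=h(\tau)$, $\xi^*=\xi(\tau)$ and $\mathbf v_t=\mathbf u-\mathbf w_t$. The hypotheses imply $h\ge1$, $\tau\le N\sigma$ and $\xi^*\le\tau^2h$. Also $\sigma^2+\|\mathbf u\|^2\le2\tau^2h^2\le U^2$ and $\|\mathbf w_t\|\le U$, so $\mu\sqrt{\xi_t}\le2/A$.

Let $\boldsymbol\Delta=\mu e_t\mathbf x_t$ and $\|\mathbf d\|\le2$. Given the past, $\mathbf d\cdot\boldsymbol\Delta$ is a product of two centred Gaussian variables, so its $2m$th moment is at most $(2m)!\,(4\mu\sqrt{\xi_t})^{2m}$. Hence

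$$\mathrm E_t[\mathbf d\cdot\boldsymbol\Delta]=\mu\,\mathbf d\cdot\mathbf v_t,\qquad \mathrm E_t\cosh(2\mathbf d\cdot\boldsymbol\Delta)\le1+C\mu^2\xi_t. \tag{20}$$

Put $f(x)=\cosh(\max(x,0))-1$. Then $f\le f'\le1+f$, and $f'(x)=0$ for $x\le0$. Taylor's formula and the inequality $y^2e^{|y|}/2\le\cosh2y-1$ give

$$\begin{aligned}e^y&\le1+y+(\cosh2y-1),\\ f(x+y)&\le f(x)+f'(x)y+(1+f(x))(\cosh2y-1).\end{aligned} \tag{21}$$

Let $\mathbf d_1,\dots,\mathbf d_k$ be the coordinate unit vectors and $\mathcal D=\{\pm\mathbf d_i\}$. For a distribution $q$ on $\mathcal D$, put $\mathbf w(q)=U\sum_{\mathbf d}q(\mathbf d)\mathbf d$. By (4), $\mathbf w_t=\mathbf w(p)$ for the current distribution $p(\mathbf d)\propto\exp(\mathbf d\cdot\mathbf z_t)$.

#### A. Relative entropy

Let $\mathcal C$ be the set of $q$ with $\sigma^2+\|\mathbf u-\mathbf w(q)\|^2\le(1+\varepsilon/2)\xi^*$. It is nonempty, since the taps above $\tau$ sum to at most $U$. Let

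$$D_t=\min_{q\in\mathcal C}\mathrm{KL}(q\,\|\,p),\qquad\text{so that }D_0\le\log2k.$$

Keep the minimising $q$ for one further trial. Its relative entropy changes by $\log\sum p(\mathbf d)e^{\mathbf d\cdot\boldsymbol\Delta}-\mathbf w(q)\cdot\boldsymbol\Delta/U$. By (20) and (21),

$$\begin{aligned}\mathrm E_tD_{t+1}-D_t&\le-\frac\mu U\,\mathbf v_t\cdot(\mathbf w(q)-\mathbf w_t)+C\mu^2\xi_t\\&\le-\frac{A\mu^2}2\big(\xi_t-(1+\varepsilon/2)\xi^*\big)+C\mu^2\xi_t.\end{aligned}$$

The second line uses $\mu/U=A\mu^2$ and $2\mathbf v_t\cdot(\mathbf w(q)-\mathbf w_t)\ge\|\mathbf v_t\|^2-\|\mathbf u-\mathbf w(q)\|^2$. Summing over $t$ proves (9) for large $A$.

Let $T$ be the first time that $\xi_t\le(1+\varepsilon)\xi^*$. For $t<T$ the same inequality gives

$$\mathrm E_tD_{t+1}-D_t\le-\frac{\varepsilon A}{10}\mu^2\xi_t,\qquad\text{and hence}\qquad \mathrm E\sum_{t<T}\mu^2\xi_t\le\frac{10\log2k}{\varepsilon A}. \tag{22}$$

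#### B. The unused weight stays spread out

Put $S=\{i:u_i>\tau\}$ and $S'=\{i:u_i>\tau/(16K)\}$. From (2),

$$|S'|\le256K^2h,\qquad|S'\setminus S|\le\frac{256K^2\xi^*}{\tau^2},\qquad\sum_{i\in S'}u_i\le\frac{16KU}A. \tag{23}$$

Let $\mathcal O=\mathcal D\setminus\{\mathbf d_i:i\in S'\}$. Write $p_i=p(\mathbf d_i)$ and $p_0=p(\mathcal O)$. Let $\pi$ be $p$ conditioned on $\mathcal O$, and let $\mathbf m_t=\sum\pi(\mathbf d)\mathbf d$.

If $\mathbf d\in\mathcal O$ and $\mathbf d\cdot\mathbf z_t>0$, then $\mathbf d\cdot\mathbf w_t>0$, so $\mathbf d\cdot\mathbf v_t\le\tau/(16K)$. By (20) and (21), the sum $M_t=\sum_{\mathbf d\in\mathcal O}(1+f(2\mathbf d\cdot\mathbf z_t))$ is such that

$$M_t\exp\Big(-\frac{\mu\tau t}{8K}-C\sum_{l<t}\mu^2\xi_l\Big)$$

is a nonnegative supermartingale, initially at most $2k$.

Put $n=K\log k/(\mu\tau)$. Apply the maximal inequality to this supermartingale and Markov's inequality to (22). For large $A$ and $k$, with probability at least $1-\varepsilon/2$, the supermartingale stays below $k^{17/16}/2$ and $C\sum_{t<T}\mu^2\xi_t\le\frac1{16}\log k$. On this event $2M_t\le k^{5/4}$ for $t\le\min(T,n)$.

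Now $\sum_{\mathcal O}e^{\mathbf d\cdot\mathbf z_t}\ge2(k-s)\ge k$ and $e^x\le2(1+f(x))$. Therefore

$$\|\mathbf m_t\|^2\le\sum\pi(\mathbf d)^2\le2M_t/k^2\le k^{-3/4}\le(\mu\sigma)^2,$$

the last step because $\mu\sigma\ge A^{-2}k^{-1/5}$.

Let $T'$ be the earlier of $T$ and the first time that $\|\mathbf m_t\|>\mu\sigma$. On the event above, $T'\le n$ implies $T\le n$. It remains to prove that $T'\le n$ with probability at least $1-\varepsilon/2$. In what follows, $t<T'$.

#### C. Underweighted taps recover

Put $q_i=u_i/U$, and define

$$\zeta_i=\log\frac{q_ip_0}{2p_i}\quad(i\in S),\qquad Y_t=\sum_{i\in S}q_if(\zeta_i).$$

In one trial $\zeta_i$ changes by $y=\log\sum\pi(\mathbf d)e^{(\mathbf d-\mathbf d_i)\cdot\boldsymbol\Delta}$. By (20), (21) and $\|\mathbf m_t\|\le\mu\sigma$,

$$\mathrm E_ty\le-\mu v_{t,i}+C\mu^2\xi_t.$$

Convexity of $x^2+x^{-2}$ and (20) also give $\mathrm E_t\cosh2y\le1+C\mu^2\xi_t$. If $\zeta_i>0$, then $w_{t,i}\le Up_i<u_i/2$, so $v_{t,i}\ge\tau/2$. Since $\sum_Sq_i\le1$, (21) yields

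$$\mathrm E_tY_{t+1}\le Y_t-\tfrac12\mu\tau Y_t+C\mu^2\xi_t(1+Y_t).$$

Define

$$\Pi_t=D_t+\log(1+Y_t),\qquad\gamma_t=\frac{\xi_t}{\tau U},\qquad\gamma^*=\frac{\xi^*}{\tau U}.$$

Then $\gamma_t\ge\gamma^*$ and $1/(AN^3)\le\gamma^*\le1/A$. Concavity of the logarithm and (22) give

$$\mathrm E_t\Pi_{t+1}\le\Pi_t-\mu\tau\Big(\tfrac14\min(1,Y_t)+\tfrac{\varepsilon}{20}\gamma_t\Big). \tag{24}$$

#### D. The drift controls the potential

The next claim is that

$$\min(1,\Pi_t)\le C\big(\min(1,Y_t)+\gamma_t+K^2\gamma^*\big). \tag{25}$$

It suffices to bound $D_t$ when $Y_t\le1$ and $\gamma_t\le1$. For $i\in S'$, $w_{t,i}=U(p_i+p_0m_{t,i})$, so

$$\sum_{i\in S'}(q_i-p_i)^2\le2\xi_t/U^2. \tag{26}$$

Define a distribution $\hat q$ by giving $\mathbf d_i$ mass $\hat q_i=q_i$ for $i\in S$, and mass $\hat q_i=\min(p_i,q_i)$ for $i\in S'\setminus S$. Spread the remaining mass $\hat q_0$ over $\mathcal O$ according to $\pi$. By (23), $\hat q_0\ge3/4$. Since $U\|\mathbf m_t\|\le\sigma/A$, the MSE of $\mathbf w(\hat q)$ is at most $(1+1/A)^2\xi^*$. Thus $\hat q\in\mathcal C$.

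By (23) and (26), $(\hat q_0-p_0)^2\le512K^2\gamma_t/A\le\gamma_t/16$. In particular $p_0\ge1/2$. Now

$$D_t\le\sum_{i\in S'\cup\{0\}}\Big(\hat q_i\log\frac{\hat q_i}{p_i}-\hat q_i+p_i\Big),$$

and each term is at most $(\hat q_i-p_i)^2/p_i$. The terms fall into four groups.

- The term $i=0$ is at most $\gamma_t/8$.
- The terms with $i\in S$ and $p_i\ge q_i/16$ sum to at most $32\gamma_t$, by (26) and $q_i\ge\tau/U$.
- If $i\in S$ and $p_i<q_i/16$, then $e^{\zeta_i}\ge q_i/(4p_i)\ge4$. The term is at most $q_i^2/p_i\le4q_ie^{\zeta_i}\le16q_if(\zeta_i)$. These terms sum to at most $16Y_t$.
- A term with $i\in S'\setminus S$ is at most $|p_i-q_i|$. By (23) and (26), these terms sum to at most $CK\sqrt{\gamma^*\gamma_t}\le C(K^2\gamma^*+\gamma_t)$.

This proves (25).

Let $b=CK^2\gamma^*$ be the last term of (25). It is at most $1/2$ for large $A$. Put

$$\omega(x)=\gamma^*+\max\big(0,\min(1,x)-b\big),\qquad\Omega(x)=\int_0^x\frac{dy}{\omega(y)}.$$

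By (24) and (25), $\mathrm E_t\Pi_{t+1}\le\Pi_t-\varepsilon\mu\tau\,\omega(\Pi_t)/C$. The function $\Omega$ is nonnegative and concave, so

$$\mathrm E_t\Omega(\Pi_{t+1})\le\Omega(\Pi_t)-\varepsilon\mu\tau/C\qquad(t<T').$$

Since $Y_0\le k$, for large $k$,

$$\Omega(\Pi_0)\le CK^2+\log(1+1/\gamma^*)+2\Pi_0\le C\log k.$$

Optional stopping gives $\mathrm ET'\le C\log k/(\varepsilon\mu\tau)$. With $K=2C/\varepsilon^2$, Markov's inequality shows that $T'\le n$ with probability at least $1-\varepsilon/2$. Finally, $n=KA^2h\log k\le A^3h\log k$, which proves (8). ∎
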